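# Controlling complex networks: What does the energy reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy needed to steer a linear network with one input lies between a lower and an upper bound, each a function of the control time. We ask how much of the network can be recovered from either function. For every controllable network, directed or not, and all but countably many values of a uniform nodal decay rate, we prove that either bound, known exactly on any interval of control times, determines the network among those of its size up to an orthogonal change of coordinates. For undirected networks the two bounds are then branches of one analytic function, and with five or more nodes neither has a formula in radicals, exponentials and logarithms. For diffusive coupling with nonzero decay rate and almost all weights on a connected graph (strongly connected, if directed), the curves of $N-1$ of the $N$ possible driver nodes determine every link and weight, among networks with nonnegative weights.

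---

The units of a gene circuit, a social group or a sensor array act on one another through a network of links. A signal applied to one unit travels along these links, so a whole network can often be steered from a few nodes, or even from one [1,2]. The price is the energy of the signal, and it depends on the entire wiring.

Yan *et al.* [2] placed this energy between two bounds, $E_{\min}$ and $E_{\max}$, and described how they scale for short and long control times $T$. For one input and $N$ nodes, the short-time law $E_{\max}\propto T^{-(2N-1)}$ follows from a theorem of Seidman [3]. Duan *et al.* [4] treated any number of drivers, Trélat and Zuazua [5] obtained two terms of the short-time expansion of every Gramian eigenvalue, and Refs. [6,7] studied the growth with $N$. All these results lead from the network to the energy. Known results in the opposite direction start from other data, such as the correlations between all nodes [8], the trajectories of all nodes [9] or, for Hankel operators, two complete spectra [10].

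In this Letter we ask, in the spirit of Kac's question about drums [11], whether the curve $E_{\max}(T)$ determines the network. We know of no earlier study of this question. The data are one number for each control time, with no record of the signal or of the state that was hardest to steer. If every node of an undirected network has its own input, the answer is negative, since then $E_{\max}=2\lambda/(1-e^{-2\lambda T})$ with $\lambda$ the largest eigenvalue. With a single input the answer is generically positive. Either bound determines everything that an energy can determine (Result 1). For undirected networks, each bound is an analytic continuation of the other (Result 2). Moving the driver from node to node reveals the wiring itself (Result 3).

We consider $N\ge2$ nodes obeying

$$\dot x=Ax+b\,u(t),\tag{1}$$

where $A=\{a_{ij}\}$ is a real matrix with eigenvalues $\lambda_\alpha$. It is symmetric for an undirected network, and otherwise need not be diagonalizable. Driving node $c$ means $b=e_c$, while a general real vector $b$ describes one controller attached to several nodes. For a controllable pair $(A,b)$, the least value of $\int_0^Tu^2dt$ that brings $x_0$ to the origin is $x_0^{\mathrm T}H^{-1}x_0$ [2], where

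$$H(T)=\int_0^T v(t)v(t)^{\mathrm T}dt,\qquad v(t)=e^{-At}b.\tag{2}$$

If $\eta_1\ge\dots\ge\eta_N$ are the eigenvalues of $H$, then $E_{\min}=1/\eta_1$ and $E_{\max}=1/\eta_N$. Replacing $(A,b)$ by $(QAQ^{\mathrm T},Qb)$, with $Q$ orthogonal, changes none of the $\eta_j$. Recovery up to such a replacement is therefore the best possible outcome.

We use three conditions. The first excludes resonances:

**(i)** If $\sum_\alpha n_\alpha\,\mathrm{Re}\,\lambda_\alpha=0$ with integers $n_\alpha$, then $\sum_\alpha n_\alpha=0$.

It implies $\lambda_\alpha+\lambda_\beta\neq0$. Hence $AX+XA^{\mathrm T}=bb^{\mathrm T}$ has a unique solution $X$, which is real and symmetric, and

$$H(T)=X-e^{-AT}Xe^{-A^{\mathrm T}T}.\tag{3}$$

For positive definite $A$, this $X$ is the correlation matrix $H^\infty$ of Ref. [2]. Describing a system through $(X,b)$ is familiar from balanced realizations [12]. With $r(\eta)=b^{\mathrm T}(\eta I-X)^{-1}b$ we have

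$$\det(\eta I-X-s\,bb^{\mathrm T})=\det(\eta I-X)\,[1-s\,r(\eta)].\tag{4}$$

The other two conditions are:

**(ii)** No eigenvector of $X$ is orthogonal to $b$. Equivalently, the rational function $r$ has degree $N$. In particular, $X$ has simple eigenvalues.

**(iii)** The function $1/r$ has $2N-2$ distinct finite critical values.

These conditions exclude no controllable wiring. If $(A_0,b)$ is any controllable pair, then $(A_0-aI,b)$ satisfies all three for every real decay rate $a$ outside a countable set (Sec. I of the Supplemental Materials).

The main step is to show that the polynomial $F(\eta,T)=\det[\eta I-H(T)]$ does not factor. Let $\mathcal R$ be the ring of finite sums $f(T)=\sum_\nu p_\nu(T)e^{-\nu T}$, with complex frequencies $\nu$ and polynomials $p_\nu$, and let $\mathcal K$ be its field of fractions. The coefficients of $F$ lie in $\mathcal R$.

By (i), the rule $\sum q_\alpha\mathrm{Re}\,\lambda_\alpha\mapsto\sum q_\alpha$ is well defined for rational $q_\alpha$. Extend it to a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb Q$, and put $\chi(\nu)=\chi(\mathrm{Re}\,\nu)$ for complex $\nu$. For $\omega\in\mathbb C$ define

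$$f^\omega(T)=\sum_\nu p_\nu(T)\,e^{-\nu T-\chi(\nu)\omega}.$$

The representation of $f$ is unique and $\chi$ is additive, so $f\mapsto f^\omega$ is an automorphism of $\mathcal R$. Treating incommensurate frequencies as independent variables goes back to Bohr and to Ritt [13], and incommensurability plays a related role for quantum graphs [14]. Every frequency in the last term of Eq. (3) has $\chi=2$, so

$$H^\omega(T)=(1-e^{-2\omega})X+e^{-2\omega}H(T).\tag{5}$$

Any polynomial identity over $\mathcal R$ satisfied by $H$ thus extends to a family with two parameters. Near the origin this family is very simple:

$$\lim_{\epsilon\to0}\ \epsilon^{-1}H^{\epsilon/2}(\epsilon s)=X+s\,bb^{\mathrm T},\tag{6}$$

locally uniformly in $s\in\mathbb C$.

Suppose that $F=F_1F_2$, where the factors are monic in $\eta$, have positive degrees, and have coefficients in $\mathcal K$. The finitely many frequencies involved generate a free abelian group, with a basis $\nu_1,\dots,\nu_k$. The Laurent polynomial ring $\mathbb C[T,e^{\pm\nu_1T},\dots,e^{\pm\nu_kT}]$ has unique factorization, so by Gauss's lemma the coefficients of $F_1$ and $F_2$ lie in $\mathcal R$. Therefore $\det(\eta I-H^\omega)=F_1^\omega F_2^\omega$.

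By Eq. (5), all roots of this polynomial are $O(|T|+|\omega|)$ near the origin. The $l$th coefficient below the leading one in $F_i^\omega$ is thus an entire function of $(T,\omega)$ that vanishes there to order at least $l$. Replace $(\eta,T,\omega)$ by $(\epsilon\eta,\epsilon s,\epsilon/2)$, divide $F_i^\omega$ by $\epsilon^{\deg F_i}$, and let $\epsilon\to0$. By Eq. (6), we obtain a factorization of (4) into two polynomials in $(\eta,s)$, each monic of positive degree in $\eta$.

Since (4) has degree one in $s$, one factor does not depend on $s$. It then divides both $\det(\eta I-X)$ and $r(\eta)\det(\eta I-X)$, contrary to (ii). Hence **$F$ is irreducible over $\mathcal K$.**

We next recover the network. Let $(\tilde A,\tilde b)$ be any real pair of the same size, and suppose that $H(T)$ and $\tilde H(T)$ share an eigenvalue for infinitely many $T$ in a bounded interval. The resultant of $F$ and $\tilde F$ is entire in $T$ and vanishes at these points, so it vanishes identically. Irreducibility gives $\tilde F=F$. In particular the traces agree, and differentiating them gives $\tilde v^{\mathrm T}\tilde v=v^{\mathrm T}v$.

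Write $\tilde v=\sum_\kappa\tilde v_\kappa$, where $\tilde v_\kappa$ collects the frequencies with $\chi=\kappa$. Each $\tilde v_\kappa$ is real for real $T$, because $\chi(\bar\nu)=\chi(\nu)$. For real $T$ and $\omega$, the automorphism gives

$$\Big\|\sum_\kappa e^{-\kappa\omega}\,\tilde v_\kappa(T)\Big\|^2=e^{-2\omega}\|v(T)\|^2 .$$

The largest and the smallest $\kappa$ present contribute terms $e^{-2\kappa\omega}\|\tilde v_\kappa\|^2$ that no other term on the left can cancel. Both must therefore equal $1$. It follows that $\tilde H$ is a constant real symmetric matrix $\tilde X$ plus terms with $\chi=2$, so Eq. (5) holds for the second network too.

Now apply the automorphism to $\tilde F=F$ and put $q=1/(e^{2\omega}-1)$. We find that

$$X+qH(T)\quad\text{and}\quad\tilde X+q\tilde H(T)\quad\text{have the same eigenvalues}\tag{7}$$

for all $q>0$ and $T>0$. Letting $q\to0$ shows that $X$ and $\tilde X$ have the same simple eigenvalues. Let $\psi_j$ and $\tilde\psi_j$ be corresponding orthonormal eigenvectors. The terms of first order in $q$ give $\psi_j^{\mathrm T}H\psi_j=\tilde\psi_j^{\mathrm T}\tilde H\tilde\psi_j$, and differentiation in $T$ gives

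$$[\psi_j^{\mathrm T}v(T)]^2=[\tilde\psi_j^{\mathrm T}\tilde v(T)]^2 .$$

Analytic functions with equal squares agree up to a constant sign, which we absorb into $\tilde\psi_j$. The orthogonal matrix $Q$ with $Q\psi_j=\tilde\psi_j$ then satisfies $\tilde v(t)=Qv(t)$ for all $t$. Hence $\tilde b=Qb$ and $\tilde AQv(t)=QAv(t)$. By controllability the vectors $v(t)$ span $\mathbb R^N$, and we have proved the following.

**Result 1.** *Let $(A,b)$ be controllable and satisfy (i) and (ii), and let $(\tilde A,\tilde b)$ be any real pair of the same size. Suppose that their Gramians share an eigenvalue at infinitely many control times in a bounded interval. This is the case if their upper bounds, or their lower bounds, agree there. Then*

$$\tilde A=QAQ^{\mathrm T},\qquad\tilde b=Qb\qquad\text{for an orthogonal matrix }Q.\tag{8}$$

If $E_{\max}$ is known for all short times, its exponent $2N-1$ supplies the size as well. For an undirected network driven at $c$, with orthogonal eigenvector matrix $V$, Eq. (8) says that the curve determines all $\lambda_\alpha$ and all $V_{c\alpha}^2$. For a directed network it fixes $N^2-\binom{N-1}{2}=(N^2+3N-2)/2$ parameters. By comparison, the complete response of the driver node to arbitrary signals contains only $2N-1$.

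Thus the cost of the hardest task determines the cost of the easiest one. The relation between them becomes explicit at complex control times, where the limit (6) leads to our second result (Sec. II).

**Result 2.** *Let $(A,b)$ be controllable and satisfy (i) and (ii).*

*(a) If $A$ is symmetric, analytic continuation along closed paths in the complex $T$ plane carries $E_{\max}$ into each $1/\eta_j$, and in particular into $E_{\min}$. If (iii) also holds, these paths produce every permutation of $\eta_1,\dots,\eta_N$.*

*(b) If (iii) holds, the Galois group of $F$ over $\mathcal K$ is the symmetric group $S_N$, whether or not $A$ is symmetric.*

Part (a) parallels the connection between the levels of the anharmonic oscillator found by Bender and Wu [15]. It also gives an inversion rule. Adding the branches of $1/E_{\max}$ yields $\mathrm{Tr}\,H$, whose derivative for $b=e_c$ is $\sum_\alpha V_{c\alpha}^2e^{-2\lambda_\alpha T}$.

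Under (i)–(iii) and for $N\ge5$, part (b) shows that neither bound can be written in radicals of $T$ and exponentials $e^{\nu T}$, even with the eigenvalues and eigenvectors of $A$ given as constants. For undirected networks more is true. A function built from constants and $T$ by arithmetic operations, radicals, exponentials, logarithms and indefinite integrals has a solvable monodromy group [16]. By (a), neither bound is such a function.

We finally remove the matrix $Q$ by driving different nodes, one at a time. We use the nodal dynamics of Ref. [2],

$$a_{ii}=-\Big(a+\sum_{j\ne i}a_{ij}\Big),\tag{9}$$

where $a_{ij}\ge0$ is the weight of the link from $j$ to $i$. For an undirected network, Result 1 supplies the eigenvalues and the moduli $|V_{c\alpha}|$. These moduli are known as graph angles, and eigenvalues and angles do not determine an unweighted graph in general [17]. For generic weights, however, orthogonality fixes the missing signs (Sec. III).

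**Result 3.** *Fix $a\neq0$ and a connected undirected graph, or a strongly connected directed graph, on $N$ nodes. For almost all positive link weights, the matrix $A$ with diagonal (9) has the following property. If a real $N\times N$ matrix $\tilde A$ has nonnegative off-diagonal entries, and for each of $N-1$ driver nodes its curve $E_{\max}$ agrees with that of $A$ on some interval, then $\tilde A=A$. The same holds for $E_{\min}$.*

With probability one, this covers the weights drawn uniformly from $[0.5,1.5]$ in Ref. [2]. Neither the graph nor the form (9) has to be known in advance. The number $N-1$ cannot be lowered for the undirected complete graph.

In conclusion, for a generic network with one input, either energy bound is a complete invariant under orthogonal changes of coordinates. Our results concern exact data, and we prove no stability against measurement errors. Some restriction such as (i) is necessary in Result 1 (Sec. IV). We have not determined whether the upper bound identifies every controllable undirected network, including all the resonant ones.

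---

# Supplemental Materials

## I. Genericity of conditions (i)–(iii)

Let $(A_0,b)$ be controllable and $A=A_0-aI$. An integer relation that violates (i) determines $a$, so (i) fails for only countably many $a$.

The entries of $X$ are rational functions of $a$. Condition (ii) says that $\det[b,Xb,\dots,X^{N-1}b]\ne0$. Given (ii), the finite critical values of $1/r$ are the zeros of the discriminant of (4) with respect to $\eta$. This is a nonzero polynomial in $s$ of degree at most $2N-2$. Condition (iii) says that its coefficient of $s^{2N-2}$ and its own discriminant are nonzero.

So (ii) and (iii) hold exactly when three rational functions of $a$ are nonzero. If they hold for one $a$, they hold for all but finitely many. Moreover, (iii) implies (ii), because a rational function of degree $n$ has at most $2n-2$ critical points. It therefore suffices to verify (iii) for $a=-1/\epsilon$ with small $\epsilon>0$.

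Use the orthonormal basis obtained from $b,A_0b,\dots,A_0^{N-1}b$ by the Gram–Schmidt process. The $j$th component of $e^{-A_0t}b$ is then $d_jt^{j-1}+O(t^j)$ with $d_j\neq0$, and $b=d_1e_1$. For small $\epsilon$,

$$X=\int_0^\infty e^{-2t/\epsilon}\,e^{-A_0t}bb^{\mathrm T}e^{-A_0^{\mathrm T}t}\,dt .$$

Rescaling $t$ by $\epsilon$ and writing $s=\epsilon y$, we obtain

$$X+s\,bb^{\mathrm T}=\epsilon\,D\,[K(\epsilon)+y\,e_1e_1^{\mathrm T}]\,D,\qquad D=\mathrm{diag}(d_j\epsilon^{j-1}).\tag{S1}$$

Here $K(\epsilon)$ is rational in $\epsilon$ and regular at $0$, with $K_{jl}(0)=\int_0^\infty e^{-2t}t^{j+l-2}dt$.

The orthonormal polynomials for the weight $e^{-2t}$ are the rescaled Laguerre polynomials $p_n(t)=\sqrt2L_n(2t)$. The inverse of the leading $k\times k$ block of $K(0)$ thus has first diagonal entry $\sum_{n<k}p_n(0)^2=2k$. The leading $k\times k$ minor of $K(0)+ye_1e_1^{\mathrm T}$ is therefore a positive multiple of $1+2ky$.

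Among the principal minors of order $k$ in (S1), the leading one carries the lowest power of $\epsilon$. So $\eta=\epsilon\mu$ is an eigenvalue of (S1) exactly when

$$\sum_{k=0}^N(-1)^k\epsilon^{k(k-1)}g_k(y,\epsilon)\,\mu^{N-k}=0,\qquad g_k(y,0)=\gamma_k(1+2ky),\tag{S2}$$

where $\gamma_k>0$, and $g_k$ is affine in $y$ and analytic at $\epsilon=0$.

Fix $j\in\{1,\dots,N-1\}$ and substitute

$$y=-\frac1{2j}+\epsilon z,\qquad\mu=\epsilon^{2j-1}\zeta .$$

Up to a common factor, the $k$th term of (S2) carries the power $\epsilon^{(k-j)^2}$. In addition,

$$g_j=\epsilon\,(2j\gamma_jz+\text{const})+O(\epsilon^2),\qquad g_{j\mp1}=\pm\gamma_{j\mp1}/j+O(\epsilon).$$

Only these three terms survive at lowest order. Equation (S2) is affine in $z$, and its solution $z_\epsilon(\zeta)$ converges, locally uniformly for $\zeta\ne0$, to

$$z_0(\zeta)=\frac{\gamma_{j-1}\zeta-\gamma_{j+1}/\zeta}{2j^2\gamma_j}+\text{const}.\tag{S3}$$

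This function has the two critical points $\zeta=\pm i\sqrt{\gamma_{j+1}/\gamma_{j-1}}$, with different critical values. By Hurwitz's theorem, $z_\epsilon$ has two nearby critical points with different values when $\epsilon$ is small.

By Eq. (4), $z_\epsilon$ is the function $s=1/r(\eta)$ in rescaled variables. Hence $1/r$ has two distinct critical values of the form $-\epsilon/(2j)+O(\epsilon^2)$ for each $j$. These are $2N-2$ distinct numbers, which proves (iii).

Condition (ii) is automatic if $(A,b)$ is controllable and $A+A^{\mathrm T}$ is definite. Indeed, $X$ is then definite, and $X\psi=\xi\psi$ with $\psi\neq0$ gives $(b^{\mathrm T}\psi)^2=\xi\,\psi^{\mathrm T}(A+A^{\mathrm T})\psi\ne0$.

## II. Continuation to complex control times

We prove Result 2. For a matrix $M$ with eigenvalues $\mu_1,\dots,\mu_N$, let $P[M]$ denote either of the polynomials

$$\prod_{j}(\eta-\mu_j),\qquad\prod_{\pi\in S_N}\Big(\eta-\sum_jh_j\mu_{\pi(j)}\Big).\tag{S4}$$

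The constants $h_j$ are chosen so that the second has distinct roots for $M=X$. In both cases the coefficients are polynomials in the entries of $M$, and the roots scale linearly with $M$ and are $O(\|M\|)$.

For the first choice, we saw that (ii) makes $P[X+sbb^{\mathrm T}]$ irreducible in $\mathbb C[\eta,s]$. For the second choice the same follows from (iii). The covering $\eta\mapsto1/r(\eta)$ of the sphere is connected, and under (iii) it has exactly one simple critical point over each critical value. Its monodromy group is transitive and generated by transpositions, so it is $S_N$. This group permutes the $N!$ distinct roots transitively.

*Part (b).* The irreducibility proof in the main text applies without change to the second polynomial: a factorization of $P[H]$ over $\mathcal K$ would give, through Eqs. (5) and (6), a factorization of $P[X+sbb^{\mathrm T}]$. So $P[H]$ is irreducible of degree $N!$. Its roots lie in the splitting field of $F$, which therefore has degree $N!$.

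*Part (a).* Let $A$ be symmetric. We say that an entire matrix function $M(T)$ *splits* if $P[M(T)]$ is a product of two monic polynomials of positive degree with entire coefficients. Splitting survives locally uniform limits. Indeed, the roots are locally bounded, hence so are the coefficients of the factors. Montel's theorem then gives a convergent subsequence of factors with fixed degrees.

Kronecker's theorem [18] states that $(e^{i\lambda_\alpha\tau})_\alpha$, with $\tau$ real, comes arbitrarily close to $(e^{i\varphi_\alpha})_\alpha$ provided that every integer relation $\sum n_\alpha\lambda_\alpha=0$ implies $\sum n_\alpha\varphi_\alpha\in2\pi\mathbb Z$. By (i), we may take all $\varphi_\alpha$ equal to any real $\varphi$. Thus there are real $\tau_n$ with $e^{-iA\tau_n}\to e^{-i\varphi}I$, and Eq. (3) gives

$$H(T+i\tau_n)\longrightarrow(1-e^{-2i\varphi})X+e^{-2i\varphi}H(T)\tag{S5}$$

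locally uniformly in $T$.

If $H$ splits, so does the right side of (S5) for every $\varphi$. By Eq. (6) with $\epsilon=2i\varphi\to0$, so does $X+sbb^{\mathrm T}$. The coefficients of its factors are entire in $s$ and grow at most polynomially, so they are polynomials. This contradicts irreducibility. Hence $H$ does not split.

Since $F$ is irreducible, its discriminant has isolated zeros. Continuation along closed paths that avoid them permutes the $\eta_j$ through a group $\Gamma$. If $\Gamma$ were not transitive, the products over one orbit and over its complement would factor the first polynomial in (S4). If $\Gamma\ne S_N$, the products over $\pi\in\Gamma$ and over $\pi\notin\Gamma$ would factor the second. In either case the coefficients would be single-valued and locally bounded, hence entire, and $H$ would split. This proves (a).

## III. Recovery of links and weights

We prove Result 3. Write $A=-(aI+L)$, where the Laplacian $L$ is linear in the vector $w$ of link weights. We show below that, for almost all $w$, the network is controllable from every node.

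Conditions (i) and (ii) are unchanged when $A$ is multiplied by a positive number. Replacing $w$ by $\rho w$ is therefore equivalent to replacing $a$ by $a/\rho$. Since $a\neq0$, Sec. I shows that the conditions fail at only countably many points on almost every ray. By Fubini's theorem they hold for almost all $w$ and all drivers. Result 1 then gives, for each of the $N-1$ drivers $c$, an orthogonal $Q_c$ with

$$\tilde A=Q_cAQ_c^{\mathrm T},\qquad Q_ce_c=e_c.\tag{S6}$$

It suffices to deduce that $\tilde A=SAS$ for a diagonal matrix $S$ of signs, because nonnegative weights then force $\tilde A=A$.

*Undirected graphs.* Call $L$ *rigid* if it has the following three properties:

1. Its eigenvalues are simple.
2. Its orthogonal eigenvector matrix $V$ has no zero entry.
3. For signs $\sigma_{c\alpha}=\pm1$, the matrix $V^\sigma=(\sigma_{c\alpha}V_{c\alpha})$ is orthogonal only if $\sigma$ is *trivial*, that is, a product of row signs and column signs.

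The first two properties give controllability from every node. By (S6), $\tilde A$ is symmetric with the same eigenvalues as $A$, and $|\tilde V_{c\alpha}|=|V_{c\alpha}|$ in $N-1$ rows. Normalization of the columns gives the last row. The third property then yields $\tilde A=SAS$. We must therefore show that $L$ is rigid for almost all $w$.

We first show by induction that every tree has positive weights with a rigid Laplacian. The case of one node is trivial. Take a rigid tree on $N-1$ nodes with eigenvector matrix $V'$, and attach a leaf $n$ to node $p$ with weight $\epsilon\to0$.

The $N-2$ old nonzero eigenvalues stay simple, and their eigenvectors tend to the old ones extended by zero. For $\epsilon>0$ and such an eigenvalue $\ell_\alpha$, the new entry $V_{n\alpha}=\epsilon V_{p\alpha}/(\epsilon-\ell_\alpha)$ is nonzero. The remaining two columns, labeled $0$ and $*$, are

$$V_{\cdot0}=\frac{(1,\dots,1)^{\mathrm T}}{\sqrt N},\qquad V_{\cdot*}\longrightarrow\frac{(-1,\dots,-1,N-1)^{\mathrm T}}{\sqrt{N(N-1)}} .$$

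Their eigenvalues are $0$ and a positive number tending to $0$. So properties 1 and 2 hold for small $\epsilon$.

Suppose that property 3 fails along a sequence $\epsilon\to0$. Then one nontrivial $\sigma$ makes $V^\sigma$ orthogonal along a subsequence, and hence in the limit. In the limit, orthogonality of rows $c$ and $n$ gives $\sigma_{c0}\sigma_{c*}=\sigma_{n0}\sigma_{n*}$. Columns $0$ and $*$ therefore contribute

$$\sigma_{c0}\sigma_{c'0}\Big[\frac1N+\frac1{N(N-1)}\Big]=\frac{\sigma_{c0}\sigma_{c'0}}{N-1}$$

to the product of two old rows $c$ and $c'$. This is exactly the contribution of the signed constant column of $V'$. So the restriction of $\sigma$ keeps $V'$ orthogonal, and it is trivial by induction.

After changing signs of rows and columns, we may assume that $\sigma=1$ on all old rows. For $\epsilon>0$ in the subsequence, the orthogonal matrices $V^\sigma$ and $V$ now share $N-1$ rows, so their last rows agree up to sign. That row has no zero entry, so $\sigma$ is trivial. This contradiction completes the induction.

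For a connected graph, let $U$ be the set of complex weight vectors for which $L$ has simple eigenvalues. It contains the rigid weights of a spanning tree, extended by zeros. It is the complement of an algebraic hypersurface and hence connected. On $U$ there is a locally analytic eigenvector matrix with $V^{\mathrm T}V=I$, unique up to the order and signs of its columns. The function

$$\Psi(w)=\prod_{c,\alpha}V_{c\alpha}^2\prod_{\sigma\ \text{nontrivial}}\mathrm{Tr}\Big[\big(V^\sigma(V^\sigma)^{\mathrm T}-I\big)^2\Big]\tag{S7}$$

does not depend on these choices, so it is holomorphic on $U$. For real $w\in U$ it is nonzero exactly when $L$ is rigid. It is nonzero at the spanning tree, so its real zeros have measure zero.

*Directed graphs.* For each node $c$ we need two properties: $(L,e_c)$ is controllable, and only scalar matrices commute with both $L$ and $L^{\mathrm T}$. Each says that a matrix depending polynomially on $w$ has the largest possible rank. It is therefore enough to find one $w$ with these properties.

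Keep only a spanning tree directed away from $c$. Give the link entering $i$ a weight $w_i>0$, with the weights distinct and increasing away from $c$. The eigenvalues of $L$ are $0$ and the $w_i$. The $i$th entry of $(zI+L)^{-1}e_c$ is $z^{-1}\prod_j w_j/(z+w_j)$, where $j\neq c$ runs over the path from $c$ to $i$. Every eigenvalue thus produces a pole, which proves controllability.

The eigenvector for $0$ is the constant vector $\mathbf 1$. The eigenvector $y^{(i)}$ for $w_i$ equals $1$ at $i$ and vanishes outside the subtree of $i$. At a descendant $j$, it equals $w_j/(w_j-w_i)>0$ times its value at the parent of $j$. Hence $\mathbf 1^{\mathrm T}y^{(i)}>0$.

Let $Z$ commute with $L$ and $L^{\mathrm T}$. Each eigenvector $y$ of $L$ is then an eigenvector of $Z$, and $Z^{\mathrm T}\mathbf 1=\beta\mathbf 1$ for some $\beta$. From $\mathbf 1^{\mathrm T}Zy=\beta\,\mathbf 1^{\mathrm T}y$ we conclude that $Z=\beta I$.

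Now let $w$ be generic and fix one driver $c_0$. By (S6), the orthogonal matrix $Q_{c_0}^{\mathrm T}Q_c$ commutes with $L$ and $L^{\mathrm T}$, so it is $\pm I$. Thus $Q_{c_0}e_c=\pm e_c$ for $N-1$ nodes, and therefore for all $N$. So $Q_{c_0}$ is a diagonal matrix of signs, as required.

*The number of drivers.* For the undirected complete graph with $N-2$ drivers, rotate the other two coordinates by a small angle. The weights stay positive and the $N-2$ curves do not change. The matrix does change, because a symmetric matrix with simple eigenvalues commutes with only finitely many orthogonal matrices.

## IV. Notes on resonant networks

*Result 1 needs a restriction.* Take the three-node system with $v(t)=(\cos t,\sin t,\beta)^{\mathrm T}$ and $\beta>0$. It is controllable and violates (i). The vector $(-\sin\frac T2,\cos\frac T2,0)^{\mathrm T}$ is an eigenvector of $H(T)$ with eigenvalue $(T-\sin T)/2$, for every $\beta$. So $F$ is reducible, and systems with different $\|b\|$ share an eigenvalue at all times.

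*For definite undirected networks the exceptions are isolated.* Let $A$ be symmetric and definite, with $(A,b)$ controllable but possibly resonant. Then (ii) holds by Sec. I. We claim that for all sufficiently small $\delta\ne0$, the Gramian of $(A+\delta I,b)$ does not split with respect to the first polynomial in (S4).

Suppose that it splits along a sequence $\delta_n\to0$, with $\delta_n\ne0$. The function $e^{-iA\tau}$ is almost periodic, so for each tolerance, every sufficiently long interval contains a $\tau$ at which it is within that tolerance of $I$ [18]. We can therefore choose $\tau_n$ with $e^{-iA\tau_n}\to I$ and $\delta_n\tau_n\to\varphi$. The Gramians of $A+\delta_nI$ at $T+i\tau_n$ converge to the right side of (S5), and the contradiction follows as in Sec. II.

For these $\delta$, the two bounds are again branches of one function and $F$ is irreducible. Either bound then determines $\mathrm{Tr}\,H$, and with it the pair up to (8) among undirected networks of the same size.

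*Among undirected networks the lower bound needs no condition.* For symmetric $A$, put $m_n=b^{\mathrm T}A^nb$. The nonzero eigenvalues of $H(T)/T$ are those of the operator on $L^2(0,1)$ with kernel $\sum_nm_n(-T)^n(t+t')^n/n!$. At $T=0$ its largest eigenvalue is $m_0$, and it is simple. By analytic perturbation theory, the coefficient of $T^n$ in $\eta_1(T)/T$ is

$$(-1)^n\,\frac{2^{n+2}-2}{(n+2)!}\,m_n+\text{a universal function of }m_0,\dots,m_{n-1}.$$

The short-time expansion of $E_{\min}$ thus gives all the moments, and these determine a controllable undirected pair up to (8). This recursion does not apply to $E_{\max}$, whose leading coefficient already involves moments up to order $2N-2$.
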